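# Wide Neural Networks Escape Saddle Points with SGD at a Width-Independent Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-layer neural network (NN) with $m$ smooth neurons in the mean-field scaling. It is trained by online stochastic gradient descent (SGD) with an isotropic perturbation, which may be polynomially small in the input dimension $d$. Existing guarantees for escaping saddle points deteriorate polynomially with $m$. We prove that $d\,\mathrm{polylog}(d)$ samples bring SGD to approximate second-order stationarity, on average over neurons and iterations, at *every* width $m\ge d\,\mathrm{polylog}(d)$. This holds from any initialization, for sub-Gaussian inputs and arbitrary labels. The proof is a counting argument: neurons communicate through one scalar per step, which is too little information to keep many of them balanced at a saddle. We then apply the theorem to multiple-index data with any positive weight decay. The trained predictor is nearly a function of the relevant directions, even with frozen biases. With trained biases, the weights of fully connected and linearly pooled convolutional NNs approach the principal subspace. With smooth max pooling the opposite can happen: SGD moves the weights into pure noise directions, and thereby learns a target that the network cannot fit from within the principal subspace.

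## 1 Introduction

NNs are often far wider than their task requires, and one would like guarantees that do not charge for the extra width. For first-order stationarity this is easy, since in the mean-field scaling the risk is smooth uniformly in the width. Small gradients, however, say little about what a network has learned.

Mousavi-Hosseini et al. [MPG+23] obtained a width-independent description of the learned weights. For Gaussian inputs and labels that depend on $k$ directions, they showed that $O(d)$ steps of online SGD bring the first layer close to the span of these directions, the *principal subspace*. They train only the first layer, and they need a weight decay large enough to dominate the negative curvature in the irrelevant directions. They left small weight decay and joint training open.

Tsikouras et al. [TPMT26] showed that these are questions about saddle points. If the biases are trained, every second-order stationary point lies in the principal subspace, for any positive weight decay. To reach such a point they invoke the general theory of saddle escape [GHJY15, JGN+17], and here width independence is lost. In the norm that makes the risk uniformly smooth, the Lipschitz constant of its Hessian is in general of order $\sqrt m$.

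The difficulty is not only one of normalization. Standard escape arguments need *all* neurons to stay nearly still for a while. But one neuron can travel a constant distance at a cost of only $O(1/m)$ in risk, so some neurons may be moving at all times. A small moving fraction can change the residuals by far more than the perturbation does. It could conceivably hold the other neurons at a saddle, as a controller holds an inverted pendulum.

We show that this cannot happen in a wide network. Our contributions are as follows.

- Theorem 3 proves that perturbed online SGD reaches $\varepsilon$-second-order stationarity, on average over neurons and iterations, with $d\cdot\mathrm{poly}(\log d,1/\varepsilon)$ samples. The bound does not grow with the width. No structure is assumed on the labels, and the weight decay may be zero.
- We derive three consequences for multiple-index data and any positive weight decay.
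  - The predictor becomes nearly a function of the relevant directions, already at polylogarithmic width (Theorem 5). This covers the frozen-bias model of [MPG+23] with a smooth activation.
  - With trained biases, the weights approach the principal subspace. This holds under weight sharing too, if the pooling is linear or each position has its own bias (Theorem 6).
  - With smooth max pooling, SGD can provably leave the principal subspace and learn by exploiting noise that is independent of the label (Theorem 7).

Section 2 describes the setting, Section 3 states the main theorem, and Section 4 gives its implications. Section 5 discusses limitations. All proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of matrices. For a tuple $v=(v_1,\dots,v_m)$ of vectors, $\|v\|^2=\frac1m\sum_j|v_j|^2$. The $q$th smallest eigenvalue of a symmetric matrix $A$ is $\mu_q(A)$, and $x_\pm=\max(\pm x,0)$. Constants $c,C$, and those hidden in $\lesssim$, depend only on the constant $K$ of Assumption 1.

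### 1.1 Related work

**Escaping saddle points.** Guarantees for perturbed and stochastic gradient methods [GHJY15, JGN+17, DKLH18, FLZ19, JNG+21] depend polynomially on the Hessian Lipschitz constant, and hence on $m$. From [JGN+17] we borrow the observation that the set of starting points that remain near a saddle is thin. We apply it to each neuron separately.

**Wide networks.** Mean-field theory gives qualitative instability and convergence results at infinite width [MMN18, CB18]. The general transfer to finite width needs $m$ exponential in the training time [MMM19]. Uniform-in-time transfers need further hypotheses on the limiting dynamics [GB26]. Rates for mean-field Langevin dynamics [NWS22, Chi22] involve a log-Sobolev constant, which can be exponentially small at low noise.

Closest to our main theorem, Kim and Suzuki [KS24] proposed perturbing Wasserstein gradient flows, and Yamamoto et al. [YKS25] proved escape rates for a Hessian-guided perturbation. The latter work treats negative curvature in the interaction between particles, which is absent for a convex loss. Its Assumption 2 bounds the single-particle Hessian by the gradient, and so excludes the saddles studied here.

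**Counting arguments.** Our union bound is an instance of the description-length argument from adaptive data analysis [DFH+15]. Its interpretation is that of the data-rate theorem in control [TM04].

**Irrelevant inputs.** Our use of Stein's lemma follows [MPG+23], and the link to curvature in the biases is due to [TPMT26]. At infinite width, reduction to the relevant directions from a symmetric initialization appears in [HC23]. Random features are known to increase the expressive power of weight-shared networks [ACGL21]. Theorem 7 shows that SGD finds and uses such randomness in the data.

## 2 Preliminaries: Wide Networks and Second-Order Stationarity

We consider networks with neuron parameters $\theta_j\in\mathbb R^p$, and their regularized population risk:
$$
f_\theta(x)=\frac1m\sum_{j=1}^m\psi_j\big(Z(x)\theta_j\big),\qquad
R(\theta)=\mathbb E\,\ell(f_\theta(x),y)+\frac1{2m}\sum_{j=1}^m\theta_j^\top\Lambda\theta_j .
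$$
Here $Z=Z(x)$ is a matrix with $p$ columns, and the weight decay matrix satisfies $0\preceq\Lambda\preceq I$. Primes on $\ell$ denote derivatives in its first argument.

**Assumption 1.** There is $K\ge1$ such that the following hold.

1. $\mathbb E\exp(|Zv|^2/K^2)\le2$ for every unit vector $v$.
2. Each $\psi_j$ is $C^3$, and its derivatives of orders one to three have operator norm at most $K$.
3. On an interval containing the range of every $\psi_j$, the loss $\ell(\cdot,y)$ is nonnegative and $C^2$, with $|\ell'|,|\ell''|\le K$. The risk is finite.

For example, take $\theta=(w,b,a)$, $Z\theta=(\langle w,x\rangle,b,a)$ and $\psi(z,b,a)=\tanh(a)\sigma(z+b)$, with $\sigma$ the sigmoid or tanh. This is a two-layer NN with both layers trainable, and $p=d+2$. Frozen parameters can be absorbed into $\psi_j$. Convolutional neurons are treated in Section 4.

Let $r_\theta=\ell'(f_\theta(x),y)$ be the *residual*. The gradient and the *neuron Hessian* of neuron $j$ are
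$$
g_j(\theta)=\Lambda\theta_j+\mathbb E\big[r_\theta Z^\top\nabla\psi_j(Z\theta_j)\big],\qquad
A_j(\theta)=\Lambda+\mathbb E\big[r_\theta Z^\top\nabla^2\psi_j(Z\theta_j)Z\big].
$$
The matrix $A_j$ is also known as the splitting matrix [FA00, WWL19]. For $1\le q\le p$, define the *stationarity gap*
$$
\mathcal S_q(\theta)=\frac1m\sum_{j=1}^m\Big(|g_j(\theta)|^2+\mu_q(A_j(\theta))_-^2\Big).
$$
The main case is $q=1$. A larger $q$ tolerates $q-1$ unstable directions per neuron.

### 2.1 Warm-up: what the stationarity gap controls

**Lemma 1.** Under Assumption 1, we have $m\nabla_{\theta_j}R=g_j$, $\|A_j\|\lesssim1$, and
$$
|g_j(\theta)-g_j(\theta')|+\|A_j(\theta)-A_j(\theta')\|\lesssim|\theta_j-\theta_j'|+\|\theta-\theta'\|. \tag{2.1}
$$
Moreover,
$$
\nabla^2R(\theta)[v,v]=\frac1m\sum_jv_j^\top A_jv_j+\mathbb E\Big[\ell''\cdot\Big(\frac1m\sum_j\langle\nabla\psi_j(Z\theta_j),Zv_j\rangle\Big)^2\Big].
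$$

For a convex loss, all negative curvature therefore comes from the neuron Hessians. A small gap even rules out local improvements that make the network wider.

**Proposition 2.** Let Assumption 1 hold with a convex loss. Split each neuron $j$ into any number of copies, with nonnegative weights summing to $1/m$ in both the output and the penalty. Move each copy by at most $\rho$. The resulting risk is at least
$$
R(\theta)-(\rho+\rho^2)\sqrt{\mathcal S_1(\theta)}-C\rho^3 .
$$

## 3 Convergence of Stochastic Gradient Descent

Let $(x^{(t)},y^{(t)})$ be i.i.d. samples, and put $Z_t=Z(x^{(t)})$. From an arbitrary fixed $\theta^0$, we run
$$
\theta_j^{t+1}=\theta_j^t-\eta\Big(\Lambda\theta_j^t+r_tZ_t^\top\nabla\psi_j(Z_t\theta_j^t)\Big)+\varsigma\zeta_j^{t+1},
\qquad r_t=\ell'\big(f_{\theta^t}(x^{(t)}),y^{(t)}\big). \tag{3.1}
$$
The $\zeta_j^t\sim\mathcal N(0,I_p)$ are independent of each other and of the samples. We write $\overline{\mathbb E}$ for expectation over the algorithm and over a uniformly random $t\in\{1,\dots,T\}$.

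**Theorem 3.** Under Assumption 1 there is $c_0=c_0(K)>0$ with the following property. Let $\varepsilon\in(0,1)$, $\varsigma\in(0,1/3)$ and $1\le q\le p$. Put $\delta=c_0\varepsilon/\log(1/\varsigma)$ and $R_0=1+R(\theta^0)$. If
$$
\varsigma\le\eta\le\frac{\delta^8}{p},\qquad T\ge\frac{R_0}{\eta\,\delta^8},\qquad mq\ge\frac1{\eta\,\delta^5}, \tag{3.2}
$$
then
$$
\overline{\mathbb E}\,\mathcal S_q(\theta^t)\lesssim\varepsilon^2 .
$$

**Remark.** Take $\varsigma=(c_0\varepsilon/p)^{20}$ and $\eta=\delta^8/p$. The requirements become
$$
T\ge R_0\,p\,\delta^{-16},\qquad m\ge\frac pq\,\delta^{-13},\qquad\text{where }\ \delta^{-1}\lesssim\varepsilon^{-1}\log(2p/\varepsilon).
$$
We have not optimized the exponents. There is no upper limit on $m$ or on $T$, and the size of the perturbation enters only through its logarithm. Without a perturbation, identical neurons with identical initial values would remain identical forever.

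The sample size is thus nearly linear in the number of parameters of *one* neuron. Up to logarithms, this is the dependence on $p$ that the standard analysis needs for small gradients alone.

The proof, in Appendix B, considers a window of $N=\tilde O(p)$ steps. If the $N$ scalars $r_t$ were prescribed in advance, the neurons would evolve independently given the samples. A neuron with $q$ unstable directions would stay in place with probability at most $\varsigma^q$. A fixed fraction of the neurons would then do so with probability $e^{-\Omega(mq)}$.

The actual residuals depend on all the perturbations. However, only $e^{\tilde O(N)}$ residual sequences can be distinguished, so a union bound covers them all once $mq\gg N$. Unstable neurons must therefore move, and the total decrease of the risk limits how often that can happen.

## 4 Implications for Low-Dimensional Representations

Let the input consist of $P$ patches $x_1,\dots,x_P\in\mathbb R^d$, where $P=1$ is the fully connected case. A neuron $\theta=(w,b)$ has a filter $w\in\mathbb R^d$ and a vector $b$ of other trainable parameters. It computes
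$$
\psi_j(z_1,\dots,z_P,b),\qquad z_i=\langle w,x_i\rangle .
$$

**Assumption 2.** Assumption 1 holds with a convex loss, and $P,\dim b\le K$. The matrix $\Lambda$ is diagonal and equals $\lambda\in(0,1]$ on the coordinates of $w$. There is a subspace $U$ of dimension $k\le d/2$ with the following property. If $\Pi$ is the orthogonal projection onto $U^\perp$, then the vectors $\xi_i=\Pi x_i$ are i.i.d. $\mathcal N(0,\Pi)$ and independent of $(x_\parallel,y)$, where $x_\parallel=(x_i-\xi_i)_{i\le P}$.

This includes Gaussian multiple-index models, with $U$ the principal subspace. Let $W_\perp$ be the matrix with rows $\Pi w_j$, and put
$$
B=\Big(\frac1m\sum_j|w_j^0|^4\Big)^{1/4}+\frac1\lambda,\qquad
\chi_j=\mathbb E\Big[r_\theta\sum_i\partial_{z_i}^2\psi_j\Big],\qquad
\mathcal E(\theta)=\mathbb E\Big[\ell''\sum_i|\Pi\nabla_{x_i}f_\theta|^2\Big].
$$
The quantity $\mathcal E$ measures the sensitivity of the predictor to the irrelevant directions.

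**Lemma 4.** Under Assumption 2, for every $\theta$, $j$ and $q$,
$$
\mathcal E(\theta)+\frac1m\sum_j(\lambda+\chi_j)|\Pi w_j|^2\le\frac1m\sum_j|w_j||g_j|, \tag{4.1}
$$
$$
\lambda+\chi_j\ge-\mu_q(A_j)_--C\Big(\frac{q-1}{d}+\frac1{\sqrt d}\Big). \tag{4.2}
$$

### 4.1 The predictor

**Theorem 5.** Let Assumption 2 hold, and let (3.2) hold with $q=\lceil\varepsilon d\rceil$. Then
$$
\overline{\mathbb E}\,\mathcal E(\theta^t)\lesssim B^2\big(\varepsilon+d^{-1/2}\big).
$$
If also $\ell''\ge1/K$, the same bound holds for $\overline{\mathbb E}\,\big\|f_{\theta^t}-\mathbb E_x[f_{\theta^t}\mid x_\parallel]\big\|_{L^2}^2$.

With the parameters of the remark, this needs only $m\ge\mathrm{poly}(\log d,1/\varepsilon)$.

The smooth model of [MPG+23] is the case $P=1$ with frozen second layer and biases, provided the activation also has a bounded third derivative. In our normalization, their theorem for this model requires $\lambda>1$. For small $\lambda$, frozen biases can keep the weights out of the principal subspace [TPMT26]. Theorem 5 shows that their conclusion survives at the level of the predictor, for every $\lambda>0$.

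### 4.2 The weights

**Theorem 6.** Let Assumption 2 hold, and let (3.2) hold with $q=1$. Suppose that some coordinates $(b_l)_{l\in I}$ of $b$ have no weight decay, and that for every $j$,
$$
\sum_{i=1}^P\partial_{z_i}^2\psi_j=\sum_{l\in I}\partial_{b_l}^2\psi_j. \tag{4.3}
$$
Then
$$
\overline{\mathbb E}\,\frac{\|W_\perp^t\|_F^2}{m}\lesssim\frac{B^2\varepsilon}{\lambda}.
$$

Condition (4.3) holds for the following neurons, with the readout $a$ trained at the same time:

- fully connected neurons, $\tanh(a)\sigma(z+b)$;
- convolutional neurons with a shared bias and linear pooling, $\sum_i\tanh(a_i)\sigma(z_i+b)$;
- any smooth pooling with a learned bias at each position, $F(z_1+b_1,\dots,z_P+b_P,a)$.

The second case uses the neuron Hessians in an essential way. The full Hessian in a shared bias contains cross terms between patches, which do not appear in Stein's identity. The argument of [TPMT26] therefore does not cover it.

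### 4.3 Learning by leaving the principal subspace

Without (4.3), the weights can behave in the opposite way. Let $y$ be a uniform sign, and let $(y_1,y_2,y_3)$ be a uniformly random ordering of $(1,-1,y)$. Put $x_i=y_iu+\xi_i$, where $|u|=1$, $U=\mathrm{span}(u)$, and the $\xi_i$ are as in Assumption 2. The target $y=\sum_i\langle u,x_i\rangle$ is linear.

We use the loss $\log\cosh(f-y)$, and smooth max pooling with a trained, undecayed, shared bias:
$$
\psi(z,b)=\frac1\beta\log\Big(\frac13\sum_{i=1}^3e^{\beta(z_i+b)}\Big).
$$

**Theorem 7.** Fix $\beta\ge1$ and $\lambda\in(0,1]$.

1. At any width, a network with $W_\perp=0$ has $\mathbb P(|f_\theta(x)-y|\ge0.6)\ge1/2$. The same holds for every network if the noise $\xi$ is removed from its input.
2. For all large $d$ there are $\eta$, $T=O(d\log^{17}d)$ and $m_0=O(d\log^{14}d)$ such that the following holds. For $\varsigma=d^{-2}$, every $m\ge m_0$, and every initialization with $\max_j|\theta_j^0|\le2$,
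$$
\overline{\mathbb E}\;\mathbb P_{x,y}\big(|f_{\theta^t}(x)-y|\ge1/2\big)\le C_*\lambda .
$$
The constant $C_*$ is absolute. The constants in $O(\cdot)$ depend on $\beta$ and $\lambda$.

Projecting the filters onto $U$ changes the predictor by at most $3\|W_\perp\|_F^2/m$ in squared $L^2$ norm. For small $\lambda$, the two parts thus force $\|W^t_\perp\|_F^2/m$ to exceed an absolute constant at most iterations, even if training starts with $W_\perp=0$.

The mechanism is that a maximum is blind to multiplicities, while a maximum of noisy values is not. By Theorem 5, the trained predictor is insensitive to the particular noise it receives. By Theorem 7, it fails when it receives none.

## 5 Conclusion

We proved that the number of samples online SGD needs to escape the saddle points of a wide two-layer NN does not grow with the width. This removes the need for large weight decay in width-independent guarantees for learning low-dimensional representations. It also shows that, under weight sharing, the pooling can decide whether SGD discards irrelevant inputs or exploits them.

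The results have several limitations.

- They need a small injected perturbation and smooth neurons. ReLU is not covered.
- The guarantee is an average over neurons and iterations. It does not control every neuron or the last iterate.
- The width must exceed the threshold in (3.2), and the dependence on $\varepsilon$ is worse than that of [MPG+23] under large weight decay.
- In deeper networks, the interaction between neurons also contributes negative curvature. Our counting argument does not address it.

## Appendix A. Proofs of Section 2

**Proof of Lemma 1.** Assumption 1 gives $\|Zv\|_{L^4}\lesssim|v|$. This justifies differentiation under the expectation, which yields both derivative formulas and $\|A_j\|\lesssim1$. It also gives
$$
\|r_\theta-r_{\theta'}\|_{L^2}\lesssim\frac1m\sum_j\|Z(\theta_j-\theta_j')\|_{L^2}\lesssim\|\theta-\theta'\| .
$$
For a unit vector $v$,
$$
|v^\top(A_j(\theta)-A_j(\theta'))v|\lesssim\mathbb E\Big[\big(|r_\theta-r_{\theta'}|+|Z(\theta_j-\theta_j')|\big)|Zv|^2\Big].
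$$
Cauchy–Schwarz gives (2.1) for $A_j$. The same argument, with $|Zv|$ in place of $|Zv|^2$, gives it for $g_j$. ∎

**Proof of Proposition 2.** Let $V_j(\vartheta)=\mathbb E[r_\theta\psi_j(Z\vartheta)]+\frac12\vartheta^\top\Lambda\vartheta$. Its gradient and Hessian at $\theta_j$ are $g_j$ and $A_j$, and its third derivative is bounded by $C$. By convexity of the loss, the change in risk is at least the weighted sum of $V_j(\vartheta)-V_j(\theta_j)$ over all copies $\vartheta$. By Taylor's theorem, each such difference is at least $-\rho|g_j|-\rho^2\mu_1(A_j)_--C\rho^3$. Sum these bounds and apply Cauchy–Schwarz. ∎

## Appendix B. Proofs of Section 3

The constants $c,C$ below do not depend on $c_0$, which is chosen sufficiently small in terms of them. Put $L=\log(1/\varsigma)$ and
$$
n=\lfloor\delta^2/\eta\rfloor,\qquad h=\eta n,\qquad J=\lceil8L/(\varepsilon h)\rceil,\qquad N=Jn,\qquad\Delta=Jh=\eta N .
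$$
A *block* is a run of $n$ consecutive steps. A *window* is a run of $J$ consecutive blocks. From (3.2),
$$
n\ge\frac p{2\delta^6},\qquad\frac{\delta^2}2\le h\le\delta^2,\qquad h\log(2n)\le\delta,\qquad\frac{8L}\varepsilon\le\Delta\le\frac{9c_0}\delta\le\frac1\delta. \tag{B.1}
$$
In particular, $J\le2\delta^{-3}$ and $N\le1/(\eta\delta)\le T$. For the analysis, we let the algorithm continue beyond step $T$.

### B.1 Most neurons move little in most windows

Let $\bar\theta^t=\theta^t-\varsigma\zeta^t$ be the iterate before its last perturbation, and define
$$
D_t=\frac1m\sum_j\max_{t\le s\le t+N}|\theta_j^s-\bar\theta_j^t|^2 .
$$

**Lemma 8.** We have $\overline{\mathbb E}\|g(\theta^t)\|^2\lesssim\delta^8$ and $\overline{\mathbb E}D_t\lesssim\delta^6$.

**Proof.** Write $\theta^{s+1}=\theta^s-\eta g(\theta^s)+\omega^s$. The $\omega^s$ are martingale differences. Since $\mathbb E\|Z\|_F^4\lesssim p^2$ and $\varsigma\le\eta$,
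$$
\|\omega_j^s\|_{L^4}^2\lesssim\eta^2p. \tag{B.2}
$$
By (2.1), $R$ is $C$-smooth in the norm $\|\cdot\|$. Hence
$$
\mathbb ER(\theta^{s+1})\le\mathbb ER(\theta^s)-\tfrac\eta2\mathbb E\|g(\theta^s)\|^2+C\eta^2p. \tag{B.3}
$$
Summing and using $R\ge0$ gives $\sum_{s\le2T}\mathbb E\|g(\theta^s)\|^2\lesssim R_0/\eta+T\eta p\lesssim T\delta^8$. This is the first claim.

Next, Cauchy–Schwarz and Doob's $L^2$ maximal inequality give
$$
\mathbb ED_t\lesssim\eta^2N\sum_{s=t}^{t+N-1}\mathbb E\|g(\theta^s)\|^2+N\eta^2p .
$$
Averaging over $t$ gives $\overline{\mathbb E}D_t\lesssim(\Delta^2+\Delta)\delta^8\lesssim\delta^6$. ∎

### B.2 Concentration within a block

To absorb the weight decay, let $Y_s$ be the matrix obtained by stacking $Z_s$ on top of $I_p$. Define $\Psi_{j,r}(z,\vartheta)=r\psi_j(z)+\frac12\vartheta^\top\Lambda\vartheta$. For $|r|\le K$, its second and third derivatives are bounded by $C$. Each neuron follows the recursion
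$$
\vartheta_{s+1}=\vartheta_s-\eta Y_s^\top\nabla\Psi_{j,r_s}(Y_s\vartheta_s)+\varsigma\zeta_j^{s+1}. \tag{B.4}
$$

All sums over $s$ in this subsection run over one block. Call the block *regular* if, for all unit vectors $v$,
$$
\sum_s|Y_sv|^2\le C_1n\qquad\text{and}\qquad\sum_s\big(|Y_sv|-1/\delta\big)_+^2\le C_1n\delta^2. \tag{B.5}
$$
Call it *accurate for neuron $j$* if
$$
\Big\|\hat A_j-\frac1n\sum_sA_j(\theta^s)\Big\|\le\delta,\qquad\text{where }\ \hat A_j=\frac1n\sum_sY_s^\top\nabla^2\Psi_{j,r_s}(Y_s\theta_j^s)Y_s .
$$

**Lemma 9.** For a suitable $C_1=C_1(K)$, each of these two properties fails with probability at most $e^{-c/\delta^2}$.

**Proof.** We use two standard facts [Wai19, Chapters 2, 5 and 6].

- If martingale differences satisfy $\mathbb E[e^{|X_s|/C}\mid\text{past}]\le2$, then $\mathbb P(|\sum_{s\le n}X_s|\ge nx)\le2e^{-cnx^2}$ for $0<x\le1$.
- The unit sphere has a $\rho$-net of size at most $(3/\rho)^p$. The norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form on a $\frac14$-net.

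Taking $x=1$ and a $\frac14$-net gives the first bound in (B.5), except with probability $2\cdot12^pe^{-cn}$.

For the second bound, note that $(a-1/\delta)_+\le\min(a,\delta a^2)$ for $a\ge0$. Each summand is therefore sub-exponential with mean $O(\delta^2)$. Taking $x=\delta^2$ gives the bound on a $\delta$-net, except with probability $2(3/\delta)^pe^{-cn\delta^4}$. When the first bound holds, the square root of the second sum is $C\sqrt n$-Lipschitz in $v$. So the bound extends to the sphere.

Finally, the $s$th summand of $\hat A_j$ has conditional mean $A_j(\theta^s)$. Its quadratic form at $v$ is at most $C|Y_sv|^2$ in absolute value. Accuracy therefore fails with probability at most $2\cdot12^pe^{-cn\delta^2}$.

Since $n\delta^4\ge p/(2\delta^2)$, these probabilities have the required size. ∎

### B.3 One neuron with prescribed residuals

The next lemma is deterministic. Bounding one step at a time would give an expansion factor $e^{Chp}$ per block. The lemma removes the factor $p$.

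**Lemma 10.** Number the steps of a regular block $1,\dots,n$. Let $\vartheta_s$ and $\vartheta_s+u_s$ solve (B.4) with the same perturbations and the same arbitrary numbers $r_s\in[-K,K]$.

1. For $1\le a\le b\le n+1$, we have $|u_b|\le(1+Ch)|u_a|$. This needs (B.4) only for the steps $a\le s<b$.
2. If $|u_1|\le4\delta^2$, then
$$
|u_{n+1}-(I-h\hat A)u_1|\le Ch\delta|u_1|,\qquad\text{where }\ \hat A=\frac1n\sum_sY_s^\top\nabla^2\Psi_{j,r_s}(Y_s\vartheta_s)Y_s .
$$

**Proof.** Put $z_s=Y_su_s$ and $z_s^0=Y_su_1$. Put also
$$
S_s=\int_0^1\nabla^2\Psi_{j,r_s}(Y_s\vartheta_s+\rho z_s)\,d\rho,\qquad S_s^0=\nabla^2\Psi_{j,r_s}(Y_s\vartheta_s).
$$
Then $u_{s+1}=u_s-\eta Y_s^\top S_sz_s$. Let $\mathbf Y,\mathbf z,\mathbf z^0$ be the vertical stacks of these objects, and let $\mathbf S,\mathbf S^0$ be the corresponding block diagonal matrices. Let $\mathbf M$ be the strictly block lower triangular part of $\mathbf Y\mathbf Y^\top$. Then
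$$
\mathbf z=\mathbf z^0-\eta\mathbf M\mathbf S\mathbf z,\qquad u_{n+1}=u_1-\eta\mathbf Y^\top\mathbf S\mathbf z,\qquad h\hat Au_1=\eta\mathbf Y^\top\mathbf S^0\mathbf z^0 .
$$

By (B.5), $\|\mathbf Y\|^2\le C_1n$. We bound $\mathbf M$ by the classical dyadic argument for triangular truncation. Repeatedly halving the index set writes $\mathbf M$ as a sum of $\lceil\log_2n\rceil$ matrices. Each consists of submatrices of $\mathbf Y\mathbf Y^\top$ with pairwise disjoint rows and pairwise disjoint columns, so each has norm at most $\|\mathbf Y\|^2$.

Thus $\eta\|\mathbf M\mathbf S\|\lesssim h\log(2n)\le\delta$, and it follows that
$$
|\mathbf z|\lesssim\sqrt n\,|u_1|,\qquad|\mathbf z-\mathbf z^0|\lesssim\delta\sqrt n\,|u_1| .
$$
The first estimate gives $|u_{n+1}-u_1|\lesssim h|u_1|$. The same argument applies to any subinterval, since its stack has no larger norm. This proves part 1.

For part 2, use $\|S_s-S_s^0\|\lesssim\min(1,|z_s|)$ to obtain
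$$
|(S_s-S_s^0)z_s^0|\lesssim\frac{|u_1|}\delta|z_s|+\Big(|z_s^0|-\frac{|u_1|}\delta\Big)_+ .
$$
By (B.5) and $|u_1|\le4\delta^2$, this gives $|(\mathbf S-\mathbf S^0)\mathbf z^0|\lesssim\delta\sqrt n|u_1|$. Hence $|\mathbf S\mathbf z-\mathbf S^0\mathbf z^0|\lesssim\delta\sqrt n|u_1|$. Multiplying by $\eta\|\mathbf Y\|\lesssim\eta\sqrt n$ finishes the proof. ∎

### B.4 The counting argument

Fix $t\ge1$ and consider the window that starts at step $t$. Write $\bar\theta=\bar\theta^t$ and $\bar A_j=A_j(\bar\theta)$. Let $E_j$ be the span of the eigenvectors of $\bar A_j$ with eigenvalue at most $-\varepsilon$.

Let $\mathcal G$ be the $\sigma$-field generated by all samples and all perturbations except $\zeta^t$. Then $\bar\theta$ and the $E_j$ are $\mathcal G$-measurable. Given $\mathcal G$, the vectors $\theta_j^t\sim\mathcal N(\bar\theta_j,\varsigma^2I)$ are independent.

For $\mathbf r\in[-K,K]^N$, let $\Phi_j^s(\vartheta;\mathbf r)$ be the solution of (B.4) that starts from $\vartheta$ at time $t$ and uses the residuals $\mathbf r$. Define the compact set
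$$
\mathcal T_j(\mathbf r,\rho)=\Big\{\vartheta:\max_{t\le s\le t+N}|\Phi_j^s(\vartheta;\mathbf r)-\bar\theta_j|\le\rho\Big\}.
$$
For fixed $\mathbf r$, this set is determined by $\mathcal G$. If $\mathbf r^*$ denotes the actual residuals, then $\theta_j^s=\Phi_j^s(\theta_j^t;\mathbf r^*)$.

**A grid of residual sequences.** Suppose all $J$ blocks are regular. Changing one entry of $\mathbf r$ by $x$ changes the next iterate by at most $C\eta\sqrt n|x|\le C|x|$. By Lemma 10(1), later steps amplify this change by at most $(1+Ch)^J\le e^{C\Delta}$. Changing the entries one at a time, we get
$$
|\Phi_j^s(\vartheta;\mathbf r)-\Phi_j^s(\vartheta;\mathbf r')|\le CNe^{C\Delta}\|\mathbf r-\mathbf r'\|_\infty\qquad\text{for all }j,s,\vartheta .
$$
Both $\Delta$ and $\log N\le2L$ are $O(1/\delta)$. So the right side is at most $\delta^2$ when $\|\mathbf r-\mathbf r'\|_\infty\le e^{-C'/\delta}$, for a suitable $C'$.

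Fix a deterministic grid $\mathcal R\subset[-K,K]^N$ with this spacing. Its size satisfies
$$
\log|\mathcal R|\le CN/\delta\le C/(\eta\delta^2). \tag{B.6}
$$
When all blocks are regular, a grid point $\hat{\mathbf r}$ nearest to $\mathbf r^*$ satisfies
$$
\mathcal T_j(\mathbf r^*,\delta^2)\subseteq\mathcal T_j(\hat{\mathbf r},2\delta^2)\subseteq\mathcal T_j(\mathbf r^*,3\delta^2)\qquad\text{for all }j. \tag{B.7}
$$

Say that $\mathbf r$ *pins* neuron $j$ if $\dim E_j\ge q$, and the slice
$$
\mathcal T_j(\mathbf r,2\delta^2)\cap(\theta_j^t+E_j)
$$
contains $\theta_j^t$ and has diameter at most $2\varsigma^2$.

**Lemma 11.** With probability at least $1-\delta^2$, every $\mathbf r\in\mathcal R$ pins fewer than $\delta^2m$ neurons.

**Proof.** Fix $\mathbf r$ and condition on $\mathcal G$. Whether $j$ is pinned depends only on $\zeta_j^t$, so these events are independent.

Condition further on the component of $\zeta_j^t$ orthogonal to $E_j$. This determines the slice. If its diameter is at most $2\varsigma^2$, it lies in a cube of that side length. The remaining Gaussian falls in this cube with probability at most $(2\varsigma/\sqrt{2\pi})^{\dim E_j}$. Hence each neuron is pinned with probability at most $\varsigma^q$.

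Put $m'=\lceil\delta^2m\rceil$. Since $\varsigma\le\delta^8$, the probability that at least $m'$ neurons are pinned is at most
$$
\binom m{m'}\varsigma^{qm'}\le\big(e\delta^{-2}\varsigma^q\big)^{m'}\le e^{-qm'}\le\exp\Big(-\frac1{\eta\delta^3}\Big).
$$
The last step uses the width condition in (3.2). A union bound with (B.6) proves the lemma. ∎

**Lemma 12.** Suppose all $J$ blocks are regular and $D_t\le\delta^4$. Let $j$ be a neuron for which all blocks are accurate, and suppose that
$$
\mu_q(A_j(\theta^t))\le-2\varepsilon,\qquad\max_{t\le s\le t+N}|\theta_j^s-\bar\theta_j|\le\delta^2 .
$$
Then $\hat{\mathbf r}$ pins $j$.

**Proof.** By (2.1), $\|A_j(\theta^s)-\bar A_j\|\lesssim\delta^2$ throughout the window. Weyl's inequality gives $\dim E_j\ge q$. Accuracy gives $\|\hat A_j-\bar A_j\|\lesssim\delta$ in each block. By (B.7), the slice contains $\theta_j^t$.

Let $\vartheta\ne\theta_j^t$ be another point of the slice. Define
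$$
u_i=\Phi_j^{t+in}(\vartheta;\mathbf r^*)-\theta_j^{t+in},\qquad0\le i\le J .
$$
Then $u_0\in E_j$, and (B.7) gives $|u_i|\le4\delta^2$ for all $i$. By Lemma 10(2),
$$
|u_{i+1}-(I-h\bar A_j)u_i|\le h\kappa|u_i|,\qquad\kappa=C\delta .
$$
For small $c_0$, (B.1) gives $\kappa\le\varepsilon/4$, $4\kappa\Delta\le1$ and $h\|\bar A_j\|\le1$.

Let $a_i$ and $b_i$ be the norms of the components of $u_i$ in $E_j$ and $E_j^\perp$. If $b_i\le a_i$, then
$$
a_{i+1}\ge(1+h\varepsilon-2h\kappa)a_i,\qquad b_{i+1}\le(1+h\varepsilon)b_i+2h\kappa a_i .
$$
Consequently,
$$
a_{i+1}\ge(1+h\varepsilon/2)a_i,\qquad\frac{b_{i+1}}{a_{i+1}}\le\frac{b_i}{a_i}+4h\kappa .
$$
Since $b_0=0$ and $4h\kappa J\le1$, induction gives $b_i\le a_i$ for all $i\le J$. Therefore
$$
1\ge a_J\ge e^{\varepsilon\Delta/4}|u_0|\ge\varsigma^{-2}|u_0| .
$$
Every point of the slice is thus within $\varsigma^2$ of $\theta_j^t$. ∎

### B.5 Proof of Theorem 3

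Let $F_t$ be the fraction of neurons with $\mu_q(A_j(\theta^t))\le-2\varepsilon$.

Consider the event that all blocks are regular, that $D_t\le\delta^4$, and that the conclusion of Lemma 11 holds. It fails with probability at most $Je^{-c/\delta^2}+\delta^{-4}\mathbb ED_t+\delta^2$. On this event, Lemma 12 puts every neuron counted by $F_t$ into one of three groups.

- It is pinned by $\hat{\mathbf r}$. The fraction of such neurons is at most $\delta^2$.
- It moves farther than $\delta^2$ from $\bar\theta_j$. The fraction of such neurons is at most $\delta^{-4}D_t$.
- Some block is inaccurate for it. The expected fraction of such neurons is at most $Je^{-c/\delta^2}$.

Since $J\le2\delta^{-3}$, we get $\mathbb EF_t\lesssim\delta^2+\delta^{-4}\mathbb ED_t$. Lemma 8 then gives $\overline{\mathbb E}F_t\lesssim\delta^2$. Finally, $\|A_j\|\lesssim1$ implies
$$
\overline{\mathbb E}\,\mathcal S_q(\theta^t)\le\overline{\mathbb E}\|g(\theta^t)\|^2+4\varepsilon^2+C\,\overline{\mathbb E}F_t\lesssim\varepsilon^2 .\qquad∎
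$$

## Appendix C. Proofs of Section 4

We use two facts about a standard Gaussian vector $\xi$ and a Lipschitz function $F$. Stein's lemma states that $\mathbb E[F(\xi)\xi]=\mathbb E\nabla F(\xi)$. The Poincaré inequality states that $\mathrm{Var}\,F(\xi)\le\mathbb E|\nabla F(\xi)|^2$.

### C.1 Proof of Lemma 4

Let $g_j^w$ be the $w$-component of $g_j$. Apply Stein's lemma to each $\xi_i$, conditionally on $(x_\parallel,y)$. This gives
$$
\Pi g_j^w=\lambda\Pi w_j+\sum_i\mathbb E[r_\theta\,\partial_{z_i}\psi_j\,\xi_i]
=(\lambda+\chi_j)\Pi w_j+\sum_i\mathbb E\big[\ell''\,\partial_{z_i}\psi_j\,\Pi\nabla_{x_i}f_\theta\big].
$$
Take the inner product with $w_j$ and average over $j$. Since $\nabla_{x_i}f_\theta=\frac1m\sum_j\partial_{z_i}\psi_j\,w_j$, the last term becomes $\mathcal E(\theta)$. This proves (4.1).

Put $d_\perp=d-k$. The trace of $A_j$ over the filter directions in $U^\perp$, divided by $d_\perp$, equals
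$$
\lambda+\sum_{i,i'}\mathbb E\Big[r_\theta\,\partial_{z_i}\partial_{z_{i'}}\psi_j\,\frac{\langle\xi_i,\xi_{i'}\rangle}{d_\perp}\Big]=\lambda+\chi_j+O(d^{-1/2}).
$$
Here we used that $\langle\xi_i,\xi_{i'}\rangle/d_\perp$ has mean $\mathbf 1_{i=i'}$ and variance at most $2/d_\perp$. The trace is at least the sum of the $d_\perp$ smallest eigenvalues of $A_j$. That sum is at least $-(q-1)\|A_j\|-d_\perp\mu_q(A_j)_-$, which proves (4.2). ∎

### C.2 Proofs of Theorems 5 and 6

We first show that, for all $t$,
$$
\frac1m\sum_j\mathbb E|w_j^t|^4\lesssim B^4. \tag{C.1}
$$
Each step multiplies $w_j$ by $1-\eta\lambda$. It then adds a drift of norm at most $C\eta$ and a martingale difference satisfying (B.2). The accumulated drift is at most $C/\lambda$.

Burkholder's inequality for vector-valued martingale differences gives $\|\sum_sX_s\|_{L^4}^2\lesssim\sum_s\|X_s\|_{L^4}^2$, with a dimension-free constant. The accumulated martingale term therefore has $L^4$ norm at most $C\sqrt{\eta p/\lambda}\le C/\lambda$. This proves (C.1).

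For Theorem 5, insert (4.2) into (4.1) and use $q-1\le\varepsilon d$. We obtain
$$
\mathcal E(\theta)\le\frac1m\sum_j\Big(|w_j||g_j|+|w_j|^2\big(\mu_q(A_j)_-+C\varepsilon+Cd^{-1/2}\big)\Big).
$$
Cauchy–Schwarz, (C.1) and Theorem 3 give the first claim. The second follows from the Poincaré inequality, applied conditionally on $x_\parallel$.

For Theorem 6, condition (4.3) says that $\chi_j$ is the sum of the diagonal entries of $A_j$ at the coordinates $(b_l)_{l\in I}$. Hence $\chi_j\ge-K\mu_1(A_j)_-$. Since $\mathcal E\ge0$, inequality (4.1) yields
$$
\frac\lambda m\|W_\perp\|_F^2\le\frac1m\sum_j\Big(|w_j||g_j|+K|w_j|^2\mu_1(A_j)_-\Big).
$$
We conclude in the same way. ∎

### C.3 Proof of Theorem 7

**Part 1.** In both cases, the pre-activations of a neuron are a permutation of $(\alpha,-\alpha,\alpha y)$, where $\alpha=\langle w,u\rangle$. So the output depends only on $y$. The ratio
$$
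\frac{2e^{\beta\alpha}+e^{-\beta\alpha}}{e^{\beta\alpha}+2e^{-\beta\alpha}}
$$
lies in $[1/2,2]$. The outputs for $y=1$ and $y=-1$ therefore differ by at most $\log2$. On one of the two classes, the error is at least $1-\frac12\log2>0.6$.

**Part 2.** For a filter $w$, put $\alpha=\langle w,u\rangle$, $s=|\Pi w|$ and $\bar s=s+1/\beta$. Let $\pi_i=\partial_{z_i}\psi$ be the softmax weights. Note that $\sum_i\partial_{z_i}^2\psi=\beta(1-|\pi|^2)$. Define
$$
G(\alpha,s)=\mathbb E\Big[y\sum_i\pi_iy_i\Big],\qquad H(\alpha,s)=\beta\,\mathbb E\big[y(1-|\pi|^2)\big].
$$
Negating $\alpha$, $y$ and all the $y_i$ shows that $G$ is even in $\alpha$ and $H$ is odd in $\alpha$.

**Lemma 13.** We have $G\ge0$. There are absolute constants $M\ge1$ and $c_1>0$ such that $H\ge c_1/\bar s$ when $\alpha\ge M\bar s$, and $G\ge c_1$ when $|\alpha|\le M\bar s$.

**Proof.** By rescaling $(\alpha,s)$, we may assume $\beta=1$. Order the patches so that $(y_1,y_2,y_3)=(1,y,-1)$. The pre-activations are then $\alpha y_i+s\gamma_i$, with independent standard Gaussians $\gamma_i$. Write $\mathbb E_\pm$ for expectation given $y=\pm1$.

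*The bound on $H$.* Let $\alpha\ge M\bar s$. The event $\{|\gamma_1-\gamma_2|\le1/\bar s,\ \gamma_3\le\gamma_1\}$ has probability at least an absolute constant times $1/\bar s$. On this event, if $y=1$, then $\pi_1\pi_2$ is bounded below by an absolute constant. Since $1-|\pi|^2\ge2\pi_1\pi_2$, there is an absolute $c_2>0$ with
$$
\bar s\,\mathbb E_+(1-|\pi|^2)\ge c_2 .
$$

For $y=-1$, we have $\mathbb E_-(1-|\pi|^2)\le2\mathbb E_-(\pi_2+\pi_3)=4\mathbb E_-\pi_2$. Stein's lemma also gives
$$
s\,\mathbb E_-(1-|\pi|^2)=\mathbb E_-\sum_i\pi_i\gamma_i=2\,\mathbb E_-[\pi_2(\gamma_2-\gamma_1)] .
$$
Adding the two and using Cauchy–Schwarz, we get $\bar s\,\mathbb E_-(1-|\pi|^2)\le7(\mathbb E_-\pi_2^2)^{1/2}$. Here $\pi_2\le e^{-M}$ unless $\gamma_2-\gamma_1>M$. For a large absolute $M$, the right side is therefore at most $c_2/2$. Hence $H\ge c_2/(4\bar s)$.

*The bound on $G$.* Put $X_1=e^{\alpha+s\gamma_1}$, $X_2^\pm=e^{\pm\alpha+s\gamma_2}$ and $X_3=e^{-\alpha+s\gamma_3}$. Then
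$$
G=\mathbb E\Big[\frac{X_1+X_2^+}{X_1+X_2^++X_3}-\frac{X_1}{X_1+X_2^-+X_3}\Big]
\ge\mathbb E\Big[\frac{X_3}{X_1+X_3}\cdot\frac{X_2^+}{X_1+X_2^++X_3}\Big]\ge0,
$$
where we dropped $X_2^-$ from the second denominator.

Let $|\alpha|\le M\bar s$, and consider the event $\{\gamma_3\ge\gamma_1+2M,\ \gamma_2\ge\gamma_3+2M\}$. On it, $X_1\le e^{2M}X_3$, $X_3\le e^{2M}X_2^+$ and $X_1\le X_2^+$. Both the probability of this event and the integrand on it are bounded below in terms of $M$ alone. ∎

*Stationarity forces a small residual.* Fix $\theta$. The residual is $r_\theta=\tanh(f_\theta-y)$. Put
$$
\rho=\mathbb E[r_\theta y],\qquad\nu=\|r_\theta-\rho y\|_{L^2}.
$$
The network is invariant under permutations of the patches, so $\mathbb E[r_\theta\mid x_\parallel,y]=\mathbb Er_\theta+\rho y$. The bias component of every $g_j$ equals $\mathbb Er_\theta$. Since $0\le\ell''\le1$, the Poincaré inequality gives
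$$
\nu\le\mathcal E(\theta)^{1/2}+\|g(\theta)\|. \tag{C.2}
$$

Define $\tau_j=|g_j|+\mu_1(A_j)_-+\beta\nu+Cd^{-1/2}$, with $C$ from (4.2). Replace $r_\theta$ by $\rho y$ in $\langle u,g_j^w\rangle$ and in $\chi_j$. Using (4.2) with $q=1$, we obtain
$$
|\lambda\alpha_j+\rho G(\alpha_j,s_j)|\le\tau_j,\qquad\lambda+\rho H(\alpha_j,s_j)\ge-\tau_j. \tag{C.3}
$$

We claim that
$$
\tau_j\le\lambda/\beta\quad\Longrightarrow\quad c_1|\rho|\le2\lambda(1+|w_j|). \tag{C.4}
$$
The inequalities (C.3) are unchanged if we negate both $\alpha_j$ and $\rho$, so assume $\rho\le0$. The first inequality and $G\ge0$ give $\alpha_j\ge-1/\beta\ge-M\bar s_j$. Now apply Lemma 13 in two cases.

- If $\alpha_j\le M\bar s_j$, the first inequality gives $c_1|\rho|\le\lambda|\alpha_j|+\lambda$.
- If $\alpha_j>M\bar s_j$, the second inequality gives $c_1|\rho|\le2\lambda\bar s_j$.

This proves (C.4).

Put $\bar\tau=\frac1m\sum_j\tau_j$. If $\bar\tau\le\lambda/(2\beta)$, then (C.4) applies to at least half of the neurons. Square it, average over those neurons, and use $\frac\lambda{2m}\sum_j|w_j|^2\le R(\theta)$. If instead $\bar\tau>\lambda/(2\beta)$, use $|\rho|\le1$. In both cases,
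$$
\rho^2\le C_2\lambda(1+R(\theta))+2\beta\bar\tau/\lambda, \tag{C.5}
$$
where $C_2$ is absolute.

*Choice of parameters.* Take $q=1$, $\varsigma=d^{-2}$, and
$$
\eta=\delta^9/p,\qquad T=\lceil R_0/(\eta\delta^8)\rceil,\qquad m_0=\lceil1/(\eta\delta^5)\rceil .
$$
For fixed $\varepsilon$ and large $d$, these satisfy (3.2). The initial risk is bounded by an absolute constant, since $|\psi(z,b)|\le|b|+\max_i|z_i|$. So $T$ and $m_0$ have the stated orders. By (B.3), for large $d$ and all $t\le T$,
$$
\mathbb ER(\theta^t)\le R_0+C\delta R_0\le2R_0 .
$$

By Theorems 3 and 5 and by (C.2), we can choose $\varepsilon=\varepsilon(\beta,\lambda)$ so that, for all large $d$,
$$
\overline{\mathbb E}\nu^2\le\lambda,\qquad\overline{\mathbb E}\bar\tau\le\lambda^2/\beta .
$$
Together with (C.5), this bounds $\overline{\mathbb E}\|r_{\theta^t}\|_{L^2}^2=\overline{\mathbb E}(\rho^2+\nu^2)$ by an absolute constant times $\lambda$. Finally, $|f_\theta-y|\ge1/2$ implies $|r_\theta|\ge\tanh(1/2)$. Markov's inequality completes the proof. ∎
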